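# Equivalent Piecewise Linear Spline Smoothers: the Threshold in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Härdle and Nussbaum associate with a kernel a spline smoother whose weights have the same local behaviour. We ask when the two smoothers also agree uniformly on bounded data. The analysis is for piecewise linear splines and for continuous, piecewise $C^1$ filters of compact support. With bandwidth $h$, agreement holds at interior points if the design has discrepancy $o(h^{4/3}\log^{2/3}(1/h))$ from a positive density of Hölder class $1/3$. Neither condition can be relaxed to a lower power. For a uniform limiting design, discrepancy bound $h^{4/3}\le\Delta=o(h)$ and sample size $n\ge h^{-5/2}$, the largest Lebesgue constant of the spline smoother is of exact order $1+\Delta^{3/2}h^{-2}/\log(1/h)$. As a consequence, Fejér's theorem holds for the Neumann eigenfunctions of all positive $C^\alpha$ string densities if and only if $\alpha\ge1/3$.

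**Keywords:** Equivalent kernel, Demmler–Reinsch basis, Lebesgue constant, discrepancy, Fejér means, Sturm–Liouville expansion.

## 1. Introduction

A kernel smoother turns bounded data into a bounded curve, with a bound independent of the bandwidth. A method called equivalent to it might be expected to do the same. For the equivalent spline smoother of Härdle and Nussbaum (1994) this depends on the design, and the purpose of this paper is to determine how.

Let $0<x_1<\dots<x_n<1$ be the design, $\mu$ its empirical measure and $L_n$ its distribution function. Scalar products and norms $\|\cdot\|$ refer to $L_2(\mu)$. The Demmler–Reinsch basis $\psi_0,\dots,\psi_{n-1}$ of piecewise linear splines is given by

$$\langle\psi_i,\psi_j\rangle=\delta_{ij},\qquad \int_0^1\psi_i'\psi_j'\,dx=\omega_j^2\delta_{ij},\qquad 0=\omega_0<\omega_1<\dots$$

We call the $\omega_j$ *frequencies*. Let $K$ be a symmetric kernel with filter $\varphi(t)=\int K(x)\cos(tx)\,dx$. We assume throughout that

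$$\varphi\text{ is continuous, piecewise }C^1\text{ and of compact support},\qquad\varphi(0)=1.\tag{1.1}$$

This covers the Pinsker filters, and in particular the Fejér kernel. The equivalent spline smoother $S$ is the operator on $L_2(\mu)$ with kernel

$$H(x,y)=\sum_j c_j\psi_j(x)\psi_j(y),\qquad c_j=\varphi(\pi jh).\tag{1.2}$$

For the equidistant design, Härdle and Nussbaum prove that $hH(x+th,x)\to K(t)$. They conjecture an extension to designs which approach a limiting density fast enough.

Let $\ell$ be a positive continuous probability density on $[0,1]$, with distribution function $L$ and modulus of continuity $w$. The *discrepancy* is $\Delta=\sup|L_n-L|$. The kernel weights to be compared with (1.2) are

$$K_h(x,y)=\frac1{\ell(x)h(x)}K\Big(\frac{y-x}{h(x)}\Big),\qquad h(x)=\frac{\tau h}{\sqrt{\ell(x)}},\qquad \tau=\int_0^1\sqrt\ell .$$

Fix $0<x_*\le1/4$. For an operator $S$ with kernel $H$ put

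$$\Lambda(S)=\max_i\int|H(x_i,y)|\,d\mu(y),\qquad d(S)=\max_{x_i\in[x_*,1-x_*]}\int|H-K_h|(x_i,y)\,d\mu(y).$$

Thus $\Lambda$ is the Lebesgue constant, and $d$ is the largest interior difference between the two smoothers on data bounded by one.

Local equivalence requires only $\Delta=o(h)$. We show that $d(S)\to0$ under the stronger condition

$$\Delta/h+w(h)=o\big(h^{1/3}\log^{2/3}(1/h)\big).\tag{1.3}$$

For $\ell\equiv1$ and $nh^{5/2}\ge1$, the condition on $\Delta$ is necessary if the conclusion is to hold for all designs obeying it. The condition on $w$ is sharp up to an arbitrarily small power of the logarithm. The precise statement is at the end of Section 5.

The threshold arises because (1.2) filters by the *index* $j$. The classical smoothing spline and the minimax spline of Speckman (1985) filter by the *frequency* $\omega_j$, and we shall see that frequency filters have no such threshold.

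Bounds and uniform approximations for the weights of the classical spline are due to Silverman (1984), Nychka (1995) and Eggermont and LaRiccia (2006). Functions of a self-adjoint operator are covered by general multiplier theorems such as those of Duong, Ouhabaz and Sikora (2002). These need regularity of the filter as a function of the frequency, which is what (1.2) may lack. Fejér's theorem for Sturm–Liouville series with smooth coefficients goes back to Haar (1910). Gekhtman (1987) and Castro and Zuazua (2002) showed that rough densities admit strongly peaked eigenfunctions. We know of no earlier determination of the critical Hölder exponent, or of the critical discrepancy.

## 2. The origin of the threshold

Let $a$ be a number with

$$\Delta/h+w(h)\le a,\qquad h^{1/3}\le a\le a_0,\tag{2.1}$$

where $a_0$ is a small constant. Put

$$N=1/h,\qquad M=aN,\qquad \mathcal E=\frac{hM^{3/2}}{\log N}=\frac{a^{3/2}h^{-1/2}}{\log(1/h)} .$$

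The basis functions are the modes of a string carrying the mass $\mu$:

$$-u''=\omega^2u\,\mu,\tag{2.2}$$

with $u'(0)=u'(1)=0$.

The following heuristics are not used in the proofs. A ripple in the density, of relative size $a$ and wavelength of order $h$, can make a solution of frequency about $N$ grow or decay at rate $M$. It can therefore confine a mode to a length $1/M$, where the normalized mode has height $\sqrt M$. Two such modes are practically uncoupled at a distance of order $(\log N)/M$, so about $M/\log N$ of them can have almost the same frequency. Across that frequency $c_j$ jumps by about $hM/\log N$. A further peaked mode, resonating with an extended one, multiplies the effect of the jump by $\sqrt M$. The product is $\mathcal E$, which tends to zero exactly when $a=o(h^{1/3}\log^{2/3}N)$.

We shall use Sturm's theory for (2.2); see Demmler and Reinsch (1975) and Atkinson (1964). Let $\mathcal N(\omega)=\#\{j\ge1:\omega_j\le\omega\}$. The function $\psi_j$ has exactly $j$ zeros, all sign changes. For $\omega>0$, the number of zeros of the solution with $u(0)=1$, $u'(0)=0$ differs from $\mathcal N(\omega)$ by at most one.

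Write $g(\Omega)$ for the operator with kernel $\sum_jg(\omega_j)\psi_j(x)\psi_j(y)$. The constants $a_0,c,C,C_i$ depend only on $\varphi$, $\min\ell$ and $\max\ell$. We set $R=C_0N$, with $C_0\ge1$ so large that $\varphi$ vanishes on $[\tau C_0/8,\infty)$. Condition (2.1) is in force in Sections 3 and 4.

## 3. Filtering by frequency

Extend $\ell$ by even reflection at 0 and 1. Let $\sigma(x)^2$ be its mean over $[x-h,x+h]$, and put $F(x)=L_n(x)-\int_0^x\sigma^2$. Then

$$F(0)=F(1)=0,\qquad|F|\le ah,\qquad|\sigma'|\le CM,\qquad|\sigma-\sqrt\ell|\le Ca.$$

For a solution $u$ of (2.2) with complex $\omega\neq0$, the function $z=u'+\omega^2Fu$ is absolutely continuous, and $z'=-\omega^2\sigma^2u+\omega^2Fu'$. Define

$$A_\pm=\sigma^{1/2}u\pm\frac{iz}{\omega\sigma^{1/2}},\qquad r=\frac{\sigma'}{2\sigma}-\omega^2F,\qquad s=\frac{\omega^3F^2}{2\sigma}.$$

Differentiation gives

$$A_\pm'=\mp i(\omega\sigma+s)A_\pm+(r\mp is)A_\mp .\tag{3.1}$$

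For $|\omega|\le R$ we have $|r|\le CM$ and $|s|\le CM^2/N\le CM$. The ratio $\rho=A_-/A_+$ satisfies

$$\rho'=(r+is)+2i(\omega\sigma+s)\rho-(r-is)\rho^2 .$$

So $|\rho|'\le-2\sigma|\rho|\operatorname{Im}\omega+CM$ as long as $|\rho|\le2$. If $|\omega|\le R$, $\operatorname{Im}\omega\ge C_1M$ with $C_1$ large, and $|\rho(0)|\le1$, it follows that

$$|\rho(x)|\le\min\Big\{1,\ |\rho(0)|e^{-cx\operatorname{Im}\omega}+\frac{CM}{\operatorname{Im}\omega}\Big\}.\tag{3.2}$$

Let $B=(1+h^2\Omega^2)^{-1}$, the classical spline smoother. From now on, arguments of kernels are design points.

**Lemma 3.1.**

(i) *$|\pi\mathcal N(\omega)-\tau\omega|\le CM$ for $0\le\omega\le R$.*

(ii) *$\sum_{t\le\omega_j\le t+M}\psi_j(x)^2\le CM$ for $0\le t\le R/2$.*

(iii) *$0\le B(x,y)\le CNe^{-cN|x-y|}$. Moreover, as $a\to0$,*

$$h\sqrt{\ell(x)}\,B(x,y)-\tfrac12\exp\big(-\sqrt{\ell(x)}\,|x-y|/h\big)\to0,$$

*uniformly for $x$ in a compact subinterval of $(0,1)$ and bounded $|x-y|/h$.*

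*Proof.* Let $u$ be the solution with $u(0)=1$, $u'(0)=0$, so that $\rho(0)=1$.

(i) For real $\omega$ write $A_+=|A_+|e^{-i\theta}$ with $\theta(0)=0$. By (3.1),

$$\theta'=\omega\sigma-r\sin2\theta+2s\cos^2\theta .$$

Hence $\theta(1)=\tau\omega+O(M)$. The zeros of $u$ are the crossings of $\pi/2$ modulo $\pi$, and these are all upward. Sturm's theory gives the claim.

(ii) The Green's function $G(x,y)=\sum_j\psi_j(x)\psi_j(y)/(\omega_j^2-\omega^2)$ is the product of the left and right Neumann solutions, divided by their Wronskian. We have $z/u=-i\omega\sigma m_1$ with $m_1=(1-\rho)/(1+\rho)$. Let $m_2$ be the corresponding quantity for the reflected string. Then

$$\omega G(x,x)=\frac{i}{\sigma(x)\,(m_1(x)+m_2(x))}.\tag{3.3}$$

In the range of (3.2), both $m_1$ and $m_2$ have nonnegative real part. One of the endpoints is at distance at least $1/2$ from $x$. The corresponding $|\rho|$ is at most $1/2$, so that real part is at least $1/3$. Thus $|\omega G(x,x)|\le C$. Take $\omega=t+iC_1M$ and use

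$$\operatorname{Im}\,\omega G(x,x)\ge\frac12\sum_j\psi_j(x)^2\frac{\operatorname{Im}\omega}{|\omega_j-\omega|^2}.$$

(iii) Take $\omega=iN$. Then $u>0$, $\rho$ is real, and $B(x,y)=N^2G(y,y)\,u(x)/u(y)$ for $x\le y$. Also

$$u'/u=N\sigma m_1+O(M),\qquad m_1\ge1-2|\rho|\ge1-2e^{-cNx}-Ca .$$

Integration and (3.3) give the bound. In the interior, (3.2) shows that $m_1,m_2\to1$, which gives the limit. ∎

The next lemma uses the familiar method of polynomial approximation for spectral multipliers; compare Alexopoulos (2004). Put $b(\omega)=(1+h^2\omega^2)^{-1}$.

**Lemma 3.2.** *Let $g$ vanish on $[R,\infty)$ and have Lipschitz constant $\lambda h$ on $[0,\infty)$. For each integer $T\ge1$ there is a polynomial $P_T$ of degree at most $T$ with*

$$|g-bP_T(b)|\le C\lambda b/T,\qquad\Lambda\big(g(\Omega)-BP_T(B)\big)\le C\lambda T^{-1/2}.$$

*Furthermore $\Lambda(g(\Omega))\le C(\lambda\sup|g|)^{1/2}$.*

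*Proof.* Let $P$ be a polynomial of degree at most $T$, with $|P|\le1$ on $[0,1]$. We claim that

$$\Lambda(BP(B))\le C\sqrt T.\tag{3.4}$$

Each row of $BP(B)$ has squared $L_2(\mu)$-norm at most $B(x,x)\le CN$. An interval of length $t$ has $\mu$-measure at most $C(t+h)$. By Cauchy–Schwarz, the region $|y-x|\le C_2hT$ contributes at most $C\sqrt{C_2T}$.

The absolute values of the coefficients of $P$ sum to at most $C^T$. Lemma 3.1(iii) gives $\int B^k(x,y)e^{cN|x-y|/2}d\mu(y)\le C^k$. So the remaining region contributes at most $C^Te^{-cC_2T/2}$, which is at most one for large $C_2$. This proves (3.4).

Substitute $h\omega=\tan(\theta/2)$, so that $b=\cos^2(\theta/2)$. Then $g/b$ is an even periodic function of $\theta$ with Lipschitz constant at most $C\lambda$. Jackson's theorem provides $P_T$. Applying (3.4) to the differences $P_{2^{k+1}T}-P_{2^kT}$ and summing gives the second inequality. For the last one take $T=\lceil\lambda/\sup|g|\rceil$ and apply (3.4) to $P_T$. ∎

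Let $S^\circ=\varphi(\tau h\Omega)$, with kernel $H^\circ$.

**Lemma 3.3.** *We have $\Lambda(S^\circ)\le C$. If $\ell$ is fixed and $a\to0$, then $d(S^\circ)\to0$, and $h(H^\circ-K_h)(x,y)\to0$ uniformly for $x\in[x_*,1-x_*]$ and bounded $|x-y|/h$.*

*Proof.* The bound is Lemma 3.2 with $g(\omega)=\varphi(\tau h\omega)$. For this $g$ the $P_T$ do not depend on $h$.

In the variable $t=\sqrt{\ell(x)}(y-x)/h$, the measure $\mu/(h\sqrt{\ell(x)})$ tends locally to Lebesgue measure. By Lemma 3.1(iii), the rescaled kernel of $B^k$ tends locally uniformly to the $k$-fold convolution of $\frac12e^{-|t|}$, whose Fourier transform is $(1+v^2)^{-k}$. The first inequality of Lemma 3.2 and Cauchy–Schwarz show that the kernels of $S^\circ$ and $BP_T(B)$ differ by at most $CN/T$. The same inequality shows that the rescaled limit kernel of $BP_T(B)$ is within $C/T$ of $K(t/\tau)/\tau$. Letting $T\to\infty$ proves the local statement.

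It remains to see that the absolute weights on $|y-x|>vh$ have small total when $v$ is large. For $H^\circ$ this follows from the second inequality of Lemma 3.2, because $BP_T(B)$ has exponential tails. For $K_h$, note that $\varphi(t)$ and $t\varphi(t)$ lie in $W_2^1(\mathbb R)$. Hence $K,K'\in L_1$, and

$$\sum_{k\in\mathbb Z}\ \sup_{[k,k+1]}|K|<\infty.\tag{3.5}$$

This gives the required tail bound. ∎

## 4. The counting function

To pass from $S^\circ$ to $S$ we must control the clustering of frequencies. Put $\delta=N^{3/8}$, and let $\nu_j$ be the number of $i\ne j$ with $|\omega_i-\omega_j|\le\delta$.

Consider the solution of (2.2) with $u(0)=1$ and $u'(0)=-i\omega\sigma(0)$, for which $A_-(0)=0$. Define

$$E(\omega)=A_+(1)/A_+(0),\qquad U=\log|E|,\qquad V=U-\Big(\int_0^1\sigma\Big)\operatorname{Im}\omega .$$

The function $E$ is a reciprocal transmission coefficient. We use the positivity of $U$ in two known ways: as in the continuity proof of Craig and Simon (1983), and as in the sum rules of Deift and Killip (1999).

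**Lemma 4.1.** *The function $U$ is continuous and nonnegative in the closed upper half plane, and harmonic in its interior. Moreover*

$$|V(\omega)|\le CM^2/\operatorname{Im}\omega\qquad\text{for }|\omega|\le R,\ \operatorname{Im}\omega\ge C_1M,\tag{4.1}$$

$$\nu_j\log(v/\delta)\le U(\omega_j+iv)\qquad\text{for }v\ge\delta.\tag{4.2}$$

*Proof.* Let $u_1,u_2$ be the solutions with initial data $(1,0)$ and $(0,1)$, and put $q=(\sigma(1)/\sigma(0))^{1/2}$. Then $E$ is a polynomial in $\omega$ with even part

$$D(\omega)=\tfrac12\big(qu_1(1)+q^{-1}u_2'(1)\big),$$

and $D=\operatorname{Re}E$ on the real axis. At $x=0$ and $x=1$ we have $|A_+|^2-|A_-|^2=4\operatorname{Re}(iu'\bar u/\omega)$. By (2.2),

$$d\operatorname{Re}(iu'\bar u/\omega)=\operatorname{Im}\omega\,\big(|u'/\omega|^2dx+|u|^2d\mu\big).$$

Hence $|E|\ge1$ for $\operatorname{Im}\omega\ge0$, which proves the first assertion. By (3.1),

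$$(\log A_+)'=-i(\omega\sigma+s)+(r-is)\rho .$$

Now (3.2), with $\rho(0)=0$, gives (4.1).

At $\omega=\omega_j$ we have $u_1'(1)=0$, so $u_2'(1)=1/u_1(1)$. Since $u_1(1)$ has the sign $(-1)^j$, it follows that $(-1)^jD(\omega_j)\ge1$. So $D$ has a zero between any two consecutive frequencies. As a polynomial in $\omega^2$, it has degree at most $n$ and is positive on $(-\infty,0]$. All zeros of $D$ are therefore real, and at least $\nu_j$ of them lie within $\delta$ of $\omega_j$. Factorizing $D$ we obtain

$$|D(\omega_j+iv)|\ge(v/\delta)^{\nu_j}|D(\omega_j)|\ge(v/\delta)^{\nu_j}.$$

The maximum principle for the bounded function $D/E$ gives $|D|\le|E|$ in the upper half plane. This proves (4.2). ∎

**Lemma 4.2.** *For every design point $x$,*

$$\sum_{\omega_j\le R/4}(\nu_j+1)^2\psi_j(x)^2\le CM^3/\log^2N .$$

*Proof.* The Poisson kernel of the upper half disc of radius $R$ is

$$p(\omega,t)=\frac{\operatorname{Im}\omega}{\pi}\,\frac{(R^2-t^2)(R^2-|\omega|^2)}{|t-\omega|^2|R^2-t\omega|^2}$$

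on the diameter, and

$$p(\omega,\zeta)=\frac{2(R^2-|\omega|^2)}{\pi R}\,\frac{\operatorname{Im}\omega\operatorname{Im}\zeta}{|\zeta-\omega|^2|\bar\zeta-\omega|^2}$$

on the arc. We have $V\ge0$ on the diameter. On the arc $V(\zeta)\ge-CM^2/\operatorname{Im}\zeta$: this is (4.1) if $\operatorname{Im}\zeta\ge C_1M$, and follows from $U\ge0$ otherwise.

Since $p(iR/2,\zeta)\le C\operatorname{Im}\zeta/R^2$ on the arc, the negative part of $V$ has Poisson integral at most $CM^2/N$ at $iR/2$. Also $V(iR/2)\le CM^2/N$. So the positive part obeys the same bound.

On $J=[-3R/4,3R/4]$ we have $p(iR/2,t)\ge c/R$. Therefore

$$\int_JU\,dt\le CM^2.\tag{4.3}$$

For $|\omega|\le R/2$ we have $p(\omega,\cdot)\le Cp(iR/2,\cdot)$ on the rest of the boundary. Consequently

$$U(\omega)\le C\operatorname{Im}\omega+\frac{CM^2}N+C\int_J\frac{\operatorname{Im}\omega}{|t-\omega|^2}\,U(t)\,dt.\tag{4.4}$$

Cover $[0,R/4]$ by at most $CN/M$ windows $W_k=[kM,(k+1)M)$. Let $g_k^2$ be the integral of $U$ over $W_{k-1}\cup W_k\cup W_{k+1}$. By (4.3), $\sum g_k^2\le CM^2$.

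For $\omega_j\in W_k$ take $v=g_k+N^{7/16}$. At $\omega=\omega_j+iv$, the three windows contribute at most $g_k^2/v\le v$ to the integral in (4.4). The rest of $J$ contributes at most $Cv$, by (4.3). As $\log(v/\delta)\ge\frac1{16}\log N$, inequality (4.2) yields

$$\nu_j+1\le C\,\frac{g_k+N^{7/16}+M^2/N}{\log N}.$$

By Lemma 3.1(ii), the sum in the lemma is at most

$$\frac{CM}{\log^2N}\Big(M^2+\frac{N^{15/8}}M+\frac{M^3}N\Big).$$

Since $N^{2/3}\le M\le N$, the bracket is at most $3M^2$. ∎

**Lemma 4.3.** *We have $\Lambda(S-S^\circ)\le C\mathcal E$ and $h|H-H^\circ|\le Ca$.*

*Proof.* By Lemma 3.1(i), $|c_j-\varphi(\tau h\omega_j)|\le Ca$, and both terms vanish for $\omega_j>R/4$. Together with Lemma 3.1(ii) this gives the second inequality.

Let $\mathcal N_\delta$ be the piecewise linear interpolant of $\mathcal N$ at the multiples of $\delta$. Write

$$c_j-\varphi(\tau h\omega_j)=g(\omega_j)+e_j,\qquad g(\omega)=\varphi(\pi h\mathcal N_\delta(\omega))-\varphi(\tau h\omega).$$

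By Lemma 3.1(i), $g$ vanishes beyond $R/4$, is bounded by $ChM$, and has Lipschitz constant at most $ChM/\delta$. Lemma 3.2 gives

$$\Lambda(g(\Omega))\le CM(N\delta)^{-1/2}=CMN^{-11/16}\le C\mathcal E,$$

because $\mathcal E\ge MN^{-2/3}/\log N$.

Next, $|\mathcal N_\delta(\omega_j)-j|\le\nu_j+1$. Hence $|e_j|\le Ch(\nu_j+1)$, and $e_j=0$ for $\omega_j>R/4$. As $\mu$ is a probability measure, Lemma 4.2 gives

$$\int\Big|\sum_je_j\psi_j(x)\psi_j(y)\Big|\,d\mu(y)\le\Big(\sum_je_j^2\psi_j(x)^2\Big)^{1/2}\le C\mathcal E.\qquad∎$$

## 5. Unfavourable designs

We now construct designs for which the order $\mathcal E$ is attained. The building block is a half wave which changes the amplitude of a solution by a prescribed factor.

**Lemma 5.1.** *For small $|b|$ there are a length $\lambda_b=\pi+O(b)$ and a smooth function $\ell_b$ on $[0,\lambda_b]$ with the following properties. The function $\ell_b-1$ has integral zero, is $O(b)$ in $C^1$, and is supported in a fixed compact subset of $(0,\pi)$. The transfer matrix of $-u''=\ell_bu$ over $[0,\lambda_b]$ is $-\operatorname{diag}(e^b,e^{-b})$. Moreover $\ell_0=1$ and $\lambda_0=\pi$.*

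*Proof.* Choose $g_1,g_2\in C_c^\infty(0,\pi)$ with integral zero, such that the vectors $(\int g_i\cos2x,\int g_i\sin2x)$ are independent. Consider the transfer matrix of the density $1+t_1g_1+t_2g_2$ over $[0,\lambda]$. At $(t_1,t_2,\lambda)=(0,0,\pi)$ it is minus the identity, and its partial derivatives are

$$\frac12\int g_i\begin{pmatrix}-\sin2x&\cos2x\\ \cos2x&\sin2x\end{pmatrix}dx\quad(i=1,2),\qquad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

These span the matrices of trace zero. The inverse function theorem in $SL_2(\mathbb R)$ applies. ∎

By (1.1) there are $t_0>2\eta>0$ such that $\varphi'$ is continuous and nonzero on $[t_0-2\eta,t_0+2\eta]$. Put $\omega_*=t_0N$.

A *cell of type $b$* is an interval of length $\lambda_b/\omega_*$ carrying the rescaled density $\ell_b$. A *plain* is a run of cells of type 0. A *hill of height $Y$* consists of $\lceil a^{-1}\log Y\rceil$ cells of type $a$, followed by as many of type $-a$. For $Y\ge2$ its length is at most $C(\log Y)/M$.

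Given an interval $I\subset[1/4,3/4]$, place in it, from left to right:

1. a plain;
2. a *low* hill, of height $\sqrt M$;
3. a second plain;
4. $m=\lfloor c|I|M/\log N\rfloor$ *high* hills, of height $N^2$.

Each plain has length between $|I|/5$ and $|I|/4$. Everything fits into $I$ if $c$ and $h$ are small. Completed by the value 1, this defines a smooth probability density $\ell_{I,h,a}$ with

$$|\ell_{I,h,a}-1|\le Ca,\qquad|\ell_{I,h,a}'|\le CaN,\qquad\Big|\int_0^x(\ell_{I,h,a}-1)\Big|\le Cah.\tag{5.1}$$

The *quantile design* of a density $\ell$ is $x_i=L^{-1}((i-\frac12)/n)$.

**Lemma 5.2.** *There is $a_1>0$, depending only on $\varphi$, such that for each $I$ there are $c_I,h_I>0$ with the following property. Let $h\le h_I$, $h^{1/3}\le a\le a_1$ and $n\ge h^{-5/2}$. Let $\ell$ be any continuous probability density with $|\ell-1|\le a_1$ which equals $\ell_{I,h,a}$ on $I$, and take its quantile design. Then there are data $\xi$ with $|\xi|\le C$ and a design point $x\in I$ such that*

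$$|S\xi(x)|\ge c_I\mathcal E-CM^{-1/2},\qquad|\xi(y)|\le CM^{-1/2}\quad\text{for }|y-x|\le h/a.$$

*Proof.* Constants with subscript $I$ may depend on $I$. Let $\kappa(x)$ be the exponential of the sum of the types of the cells to the left of $x$. It equals one on the plains, and is comparable to the height at the top of a hill. On a hill of height $Y$, the integral of $\kappa^2$ is of exact order $Y^2/M$.

Let $u_+,u_-$ solve $-u''=\omega_*^2\ell u$, with initial data $(1,0)$ and $(0,\omega_*)$ at the start of the first plain. Their Wronskian is $\omega_*$. By Lemma 5.1,

$$|u_\pm^{(k)}|\le CN^k\kappa^{\pm1}\qquad(k\le3),$$

and $|u_+|\ge c\kappa$ on a subinterval of length $ch$ in each cell.

Put $X=(\Omega^2-\omega_*^2)/\omega_*$, with eigenvalues $X_j$. For smooth $f$ supported inside $I$ we have $\Omega^2f(x_i)=-n\int f''\phi_i$, where $\phi_i$ is the hat function at $x_i$. For the quantile design, $n\int\phi_i$ is a value of $1/\ell$ on $[x_{i-1},x_{i+1}]$. Let $\vartheta$ be a smooth cutoff with $|\vartheta^{(k)}|\le CN^k$ for $k\le3$. Since $N^2/n\le N^{-1/2}$, we obtain at the design points

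$$X(\vartheta u_\pm)=-\frac{2\vartheta'u_\pm'+\vartheta''u_\pm}{\omega_*\ell}+O(N^{-1/2}\kappa^{\pm1}).\tag{5.2}$$

The error vanishes at distance more than $C/n$ from the support of $\vartheta$.

*Step 1: a cluster of frequencies.* For each high hill let $f=\vartheta u_+$, where $\vartheta$ rises from 0 to 1 in the middle third of the first cell and falls to 0 in the middle third of the last. Then $\|f\|\ge cN^2M^{-1/2}$, and the first term in (5.2) has norm at most $C\sqrt N$. Hence

$$\|Xf\|\le C_3N^{-1/2}\|f\|.$$

Both $f$ and $Xf$ are supported in the hill, so this inequality holds on the span of all $m$ functions. Thus at least $m$ indices satisfy $|X_j|\le C_3N^{-1/2}$. Let $j_*$ be a median of the set of all such indices, and put $c_*=c_{j_*}$.

If $|X_j|\le\eta N$, then $|\omega_j-\omega_*|\le\eta N$. Lemma 3.1(i), applied with $3a_1$ in place of $a$, gives $|\pi jh-h\omega_j|\le Ca_1\le\eta$. So $\pi jh$ lies in $[t_0-2\eta,t_0+2\eta]$. Consequently, in the range

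$$C_3N^{-1/2}<|X_j|\le\eta N,\tag{5.3}$$

the numbers $(c_j-c_*)X_j$ *all have the same sign*, and their modulus is at least $c\,hm|X_j|$.

*Step 2: the data.* Let $Z$ be a cell at the top of the low hill. Put $\xi=\vartheta u_-$, where $\vartheta$ rises from 0 to 1 inside $Z$ and falls to 0 inside a cell at the top of the first high hill. Then $|\xi|\le C/\kappa\le C$. In particular $|\xi|\le CM^{-1/2}$ within distance $h/a$ of $Z$. By (5.2),

$$X\xi=r_Z+O(N^{-1/2})\tag{5.4}$$

uniformly, where $r_Z$ is the first term of (5.2) restricted to $Z$. Since $|r_Z|\le CNM^{-1/2}$,

$$\int|r_Z|\,d\mu\le CM^{-1/2},\qquad\|X\xi\|^2\le CN/M.\tag{5.5}$$

*Step 3: the data are not concentrated on the cluster.* Let $\chi=\vartheta_1u_+$, where $\vartheta_1$ rises across the first plain and falls across the second, with three derivatives bounded by $C_I$. Then $\|\chi\|\le C$ and, by (5.2), $\|X\chi\|\le C_I$. Integration by parts gives

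$$\int_Zr_Zu_+\ell\,dx=-\frac1{\omega_*}\int_Z\vartheta'\,(u_+u_-'-u_+'u_-)\,dx=-1 .$$

The function $r_Zu_+$ has total variation at most $CN$. Replacing $\ell\,dx$ by $d\mu$ therefore costs $O(N/n)$. With (5.4) we get $|\langle X\xi,\chi\rangle|\ge1/2$.

Write $\xi_j,\chi_j$ for the coefficients in the basis $\psi_j$. By Cauchy–Schwarz,

$$\frac14\le\sum_j|X_j|\xi_j^2\ \sum_j|X_j|\chi_j^2\le\|\chi\|\,\|X\chi\|\sum_j|X_j|\xi_j^2 .$$

Hence $\sum_j|X_j|\xi_j^2\ge c_I$. The indices outside (5.3) contribute to this sum at most

$$C_3N^{-1/2}\|\xi\|^2+\frac{\|X\xi\|^2}{\eta N}\le CN^{-1/2}.$$

*Step 4: conclusion.* Consider

$$Q=\langle(S-c_*)\xi,X\xi\rangle=\sum_j(c_j-c_*)X_j\xi_j^2 .$$

Steps 1 and 3 give $|Q|\ge c_Ihm-CN^{-1/2}$. The operator $S$ is bounded on $L_2(\mu)$, so (5.4) and (5.5) give

$$|Q|\le CM^{-1/2}\max_{x_i\in Z}|(S-c_*)\xi(x_i)|+CN^{-1/2}.$$

Now $hm\ge c_IN^{-1/3}/\log N$, which dominates $N^{-1/2}$. The maximum is thus at least $c_Ihm\sqrt M$, which is of order $\mathcal E$. Since $|c_*\xi|\le CM^{-1/2}$ on $Z$, the lemma follows. ∎

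Lemmas 3.3, 4.3 and 5.2 together give the main result.

**Theorem.** *Let the filter satisfy (1.1), and let $S$ be the piecewise linear spline smoother (1.2), with $h\to0$.*

(a) *Let $\ell$ be a fixed positive continuous density and $\Delta=o(h)$. Then $\Lambda(S^\circ)=O(1)$ and $d(S^\circ)\to0$. Also $h(H-K_h)(x,y)\to0$ uniformly over design points with $x\in[x_*,1-x_*]$ and bounded $|x-y|/h$. With $a=\max\{h^{1/3},\,\Delta/h+w(h)\}$, we have for large $n$*

$$\Lambda(S-S^\circ)\le C\,\frac{a^{3/2}h^{-1/2}}{\log(1/h)} .$$

*In particular, (1.3) implies $\Lambda(S)=O(1)$ and $d(S)\to0$.*

(b) *Let $\ell\equiv1$, $nh^{5/2}\ge1$ and $h^{4/3}\le\Delta_n=o(h)$. Put $\mathcal E_n=\Delta_n^{3/2}h^{-2}/\log(1/h)$. With suprema taken over all $n$-point designs of discrepancy at most $\Delta_n$,*

$$\sup\Lambda(S)\asymp1+\mathcal E_n,$$

*and $\sup d(S)\to0$ if and only if $\mathcal E_n\to0$.*

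(c) *For every $\beta>2/3$ there are a positive density with $w(t)=O(t^{1/3}\log^\beta(1/t))$ and bandwidths $h_k\to0$ such that, for its quantile designs of any sizes $n_k\ge h_k^{-5/2}$, both $\Lambda(S)$ and $d(S)$ tend to infinity.*

*Proof.* Part (a) is Lemmas 3.3 and 4.3. These also give the upper bound and the sufficiency in (b).

For the rest of (b), note that $\Lambda(S)\ge1$, since $S$ preserves constants. It is thus enough to consider subsequences on which $\mathcal E_n$ is bounded away from zero. Take $I=[1/4,3/4]$ and $a=c\Delta_n/h$, which eventually exceeds $h^{1/3}$. By (5.1), the quantile design of $\ell_{I,h,a}$ has discrepancy at most $\Delta_n$ from the uniform law, if $c$ is small.

Let $\xi$ and $x$ be as in Lemma 5.2. Since $a\to0$, (3.5) and the smallness of $\xi$ near $x$ show that the kernel smoother of $\xi$ is $o(1)$ at $x$. So $\Lambda(S)$ and $d(S)$ are both at least $c\,\mathcal E_n-o(1)$.

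For (c) take disjoint intervals $I_k\subset[1/4,3/4]$. Put $a^{(k)}=h_k^{1/3}\log^\beta(1/h_k)$, and let $\ell$ equal $\ell_{I_k,h_k,a^{(k)}}$ on $I_k$ and 1 elsewhere. Choose $h_k\le h_{I_k}$ to be reciprocals of integers, tending to zero, and so small that $a^{(k)}\le a_1$, $|\ell-1|\le a_1$ and

$$c_{I_k}\log^{3\beta/2-1}(1/h_k)\ge k .$$

By (5.1), the $k$-th piece has modulus of continuity at most

$$Ca^{(k)}\min(1,t/h_k)\le Ct^{1/3}\log^\beta(1/t)$$

for small $t$. The supports are disjoint, so $w$ obeys the same bound up to a factor 2. Lemma 5.2 gives $\Lambda(S)\ge ck-C$. The same bound holds for $d(S)$, because the absolute kernel weights have bounded total. ∎

The theorem carries over to the continuous smoothing problem. Let $u_0,u_1,\dots$ be the eigenfunctions of $-u''=\gamma\ell u$, $u'(0)=u'(1)=0$, orthonormal in $L_2(\ell\,dx)$ and ordered by their eigenvalues.

**Corollary.** *Let $0<\alpha\le1$. The Fejér means*

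$$\sum_{j<N}\Big(1-\frac jN\Big)\Big(\int_0^1fu_j\ell\,dx\Big)u_j$$

*converge uniformly to $f$, for every $f\in C[0,1]$ and every positive $\ell\in C^\alpha[0,1]$, if and only if $\alpha\ge1/3$.*

*Proof.* Normalize $\ell$ to be a probability density. Take $\varphi(t)=(1-|t|/\pi)_+$, $h=1/N$ and quantile designs, and let $n\to\infty$ with $h$ fixed.

The solution of $u(x)=1-\gamma\int_0^x(x-t)u(t)\,d\mu(t)$ and its derivative at 1 converge, locally uniformly in $\gamma\in\mathbb C$, to those for $\ell\,dx$. The limiting eigenvalues are simple. By Hurwitz's theorem each $\omega_j^2$ converges, and $\psi_j\to\pm u_j$ uniformly. So $\Lambda(S)$ tends to the norm of the $N$-th Fejér mean on $C[0,1]$.

If $\alpha\ge1/3$, these norms are bounded by Lemmas 3.3 and 4.3. The means converge on the span of the $u_j$, which is dense in $C[0,1]$. If $\alpha<1/3$, the density of part (c) lies in $C^\alpha$ and its norms are unbounded. The Banach–Steinhaus theorem completes the proof. ∎

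## 6. Remarks

An independent sample from $\ell$ has $\Delta=O_P(n^{-1/2})$. For a positive density of Hölder class $1/3$, part (a) therefore gives $d(S)\to0$ in probability whenever $h\to0$ and $h\ge cn^{-3/8}$. This includes the bandwidth $n^{-1/3}$ appropriate to first order Sobolev classes. We do not claim that $n^{-3/8}$ is critical for random designs, since the designs of Section 5 are far from typical.

Between the discrepancies $h^{4/3}\log^{2/3}(1/h)$ and $h$, the local equivalence remains true but no longer describes the action of the smoother on bounded data. The weights near $x$ are those of the kernel, while the distant weights may have unbounded absolute sum. On the equidistant design of Härdle and Nussbaum, with $nh^{4/3}\ge1$, there is no such effect. For irregular designs with $\Delta=o(h)$ it is removed by using $\varphi(\tau h\omega_j)$ in place of $\varphi(\pi jh)$.

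We have not treated filters of unbounded support, or splines of higher degree. The heuristics of Section 2 suggest the same threshold for every degree, but the proof of Lemma 4.1 relies on the equation being of second order.

## References

Alexopoulos, G. K. (2004). Spectral multipliers for Markov chains. *J. Math. Soc. Japan*, 56, 833–852.

Atkinson, F. V. (1964). *Discrete and Continuous Boundary Problems.* Academic Press, New York.

Castro, C. and Zuazua, E. (2002). Concentration and lack of observability of waves in highly heterogeneous media. *Arch. Rational Mech. Anal.*, 164, 39–72.

Craig, W. and Simon, B. (1983). Subharmonicity of the Lyaponov index. *Duke Math. J.*, 50, 551–560.

Deift, P. and Killip, R. (1999). On the absolutely continuous spectrum of one-dimensional Schrödinger operators with square summable potentials. *Comm. Math. Phys.*, 203, 341–347.

Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.*, 24, 375–382.

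Duong, X. T., Ouhabaz, E. M. and Sikora, A. (2002). Plancherel-type estimates and sharp spectral multipliers. *J. Funct. Anal.*, 196, 443–485.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In: *High Dimensional Probability*, IMS Lecture Notes Monograph Series 51, 220–237.

Gekhtman, M. M. (1987). On the asymptotic behavior of the normalized eigenfunctions of the Sturm–Liouville problem on a finite interval. *Mat. Sb.*, 133(175), 184–199.

Haar, A. (1910). Zur Theorie der orthogonalen Funktionensysteme. *Math. Ann.*, 69, 331–371.

Härdle, W. and Nussbaum, M. (1994). Kernel estimation: the equivalent spline smoothing method. Reissued as IRTG 1792 Discussion Paper 2020-010.

Nychka, D. (1995). Splines as local smoothers. *Annals of Statistics*, 23, 1175–1197.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics*, 12, 898–916.

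Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Annals of Statistics*, 13, 970–983.
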